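# The exit period of the Nerlove-Arrow model: Recovering the payoff function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that solves the Nerlove-Arrow problem over a long finite horizon stops buying capital some time before the end. We ask what the length of this exit period, as a function of the price of capital, reveals about the payoff function. The discount and depreciation rates are known, and the payoff is increasing, strictly concave, differentiable and zero at the origin. In continuous time the exit periods at all prices determine the payoff up to scale. An iterative procedure approximates the firm's demand for capital from a bounded range of prices, with an error bound computed from the data alone. The exit period is independent of the price only for the payoffs $\mu K^\lambda$. In discrete time the number of final periods without expenditure never determines the payoff. If the last, partial expenditure is counted as a fraction of a period, then $\mu K^\lambda$ is determined by its exit period exactly when that period is irrational and larger than one.

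**Keywords:** Nerlove-Arrow, turnpike, inverse problem, irreversible investment.

**JEL Classification:** C61, D25, M37.

## 1 Introduction

Nerlove and Arrow (1962) treated advertising as the purchase of a capital $K$ that depreciates, cannot be resold, and yields a payoff $\pi(K)$. When $\pi$ is concave and the horizon is long, the firm brings its capital to a turnpike, holds it there, and finally lets it decay. Arrow (1968) gave the condition that fixes such intervals without investment. (See Sethi (1977) for a survey, and Chiarolla and Ferrari (2014) for a stochastic model with a finite horizon.)

Artzrouni and Cassagnard (2010) solved the discrete model explicitly and called the final phase the "exit period". For the payoff $\mu K^\lambda$ their Eq. (53) gives its length in closed form, and the price of capital does not appear in it. Dearer capital makes the firm smaller, yet the firm stops buying on the same date.

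Is this peculiar to power functions? More generally, suppose that at each price we see only the date on which the firm stops. We see neither its capital, nor its expenditure, nor its payoff. Can we recover $\pi$?

Inverse problems in growth theory usually start from the optimal policy, and hence from quantities (Kurz, 1969; Chang, 1988). The closest work we know concerns optimal stopping. Klimmek (2014) studies inverse problems for a parametrized family of stopping thresholds. Kruse and Strack (2019) recover a time-dependent transfer from a stopping boundary. Those thresholds and boundaries are values of the state, which in our problem is never observed. Each exit period only gives an average of the marginal payoff over an interval whose position is unknown. To our knowledge the question has not been considered before.

Section 2 defines the exit period. Section 3 links it to the payoff through one nonlinear equation and gives a comparison principle for that equation. Section 4 contains the inversion, its stability, and its discrete counterpart. Section 5 treats power payoffs, a numerical example, and a case in which the two rates can be recovered as well. Section 6 lists some open points. Proofs are in the Appendix.

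## 2 The exit period

### 2.1 Continuous time

A *payoff* is a continuous, increasing, strictly concave function $\pi$ on $[0,\infty)$, differentiable on $(0,\infty)$, with $\pi(0)=0$. Its derivative $\dot\pi$ decreases from $\bar u\le\infty$ to some $d\ge0$.

Let $r\ge0$ be the discount rate, $\delta>0$ the depreciation rate and $\beta$ the price of capital. The firm chooses a non-decreasing cumulative investment $I$ to maximize

$$\int_0^T e^{-rt}\big(\pi(K)\,dt-\beta\,dI\big),\qquad dK=dI-\delta K\,dt. \tag{1}$$

We write $a=r+\delta$ and measure the price by the user cost $u=a\beta$. For $d<u<\bar u$ the turnpike $K^*=K^*(u)$ is the root of $\dot\pi(K^*)=u$. The *exit period* $\tau=\tau(u)$ is the root of

$$a\int_0^{\tau}e^{-as}\,\dot\pi(K^*e^{-\delta s})\,ds=u. \tag{2}$$

This is Arrow's condition. The root exists because the left-hand side increases with $\tau$ and exceeds $u$ at $\tau=\infty$.

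If $T$ is large, the optimal capital is $\max(K^*,K(0)e^{-\delta t})$ until $T-\tau$ and decays afterwards. Indeed, let $\psi(t)=\int_t^Te^{-a(s-t)}\dot\pi(K(s))ds$ be the marginal value of capital along this path. The function $e^{-at}(\psi-\beta)$ vanishes at $T-\tau$ and has derivative $e^{-at}(u-\dot\pi(K))$. Hence $\psi\le\beta$, with equality when capital is bought, and optimality follows from concavity.

For $u\ge\bar u$ the firm never buys, and we set $K^*=0$, $\tau=\infty$. We call $u\mapsto\tau(u)$ the *exit curve*. For $\mu K^\lambda$ $(0<\lambda<1)$ it is the constant

$$\tau_\lambda=\frac{1}{r+\lambda\delta}\ln\frac{r+\delta}{\delta(1-\lambda)}. \tag{3}$$

This number solves $\int_0^\tau e^{-(r+\lambda\delta)s}ds=1/a$. It therefore increases with $\lambda$, from $\tau_0=r^{-1}\ln(1+r/\delta)$ to $\infty$. (If $r=0$ then $\tau_0=1/\delta$.)

### 2.2 Discrete time

Here $r$ and $\delta<1$ are rates per period, and again $u=(r+\delta)\beta$. Put $\theta=1-\delta$, $\rho=\theta/(1+r)$ and

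$$\Sigma_m(K)=(1-\rho)\sum_{j=0}^{m-1}\rho^j\dot\pi(K\theta^j),\qquad p^*=\max\{m;\ \Sigma_m(K^*)\le u\}. \tag{4}$$

Artzrouni and Cassagnard (2010, Proposition 3) show that, for a long horizon, the capital moves from $K^*$ to the root $c_{p^*}$ of $\Sigma_{p^*}(c_{p^*})=u$ and then decays. The last $p^*$ expenditures are zero. We have

$$\Sigma_{m+1}(K^*)=(1-\rho)u+\rho\,\Sigma_m(\theta K^*), \tag{5}$$

so $c_{p^*}=K^*\theta^\alpha$ with $0\le\alpha<1$. The last purchase is the fraction $(\theta^\alpha-\theta)/\delta$ of the stationary one. We define the *fractional exit period*

$$t^*=p^*-1+\alpha, \tag{6}$$

so that the final capital is $K^*\theta^{t^*}$. For $u\ge\bar u$ we set $p^*=t^*=\infty$.

## 3 Assumptions and preliminary results

### 3.1 Assumptions

The rates $r$ and $\delta$ are known, except in Section 5.3. We fix a lowest observed user cost $u_0$ and consider payoffs with $d<u_0<\bar u$. A tilde marks the quantities attached to a second payoff $\tilde\pi$.

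Multiplying both capital and payoff by a constant changes no dates. We therefore call two payoffs *equivalent* if, for some $c>0$,

$$\tilde\pi(cK)=c\,\pi(K)\quad\text{for } 0\le K\le K^*(u_0).$$

This is the same as $\tilde K^*=cK^*$ on $[u_0,\infty)$. Larger stocks are never purchased at these prices. Letting $u_0$ decrease to $d$ covers the whole axis.

### 3.2 The function $N$

We define $\kappa=a/\delta\ge1$ and

$$Y(u)=K^*(u)^\kappa,\qquad N(u)=\int_u^\infty Y(v)\,dv,\qquad \sigma(u)=e^{-a\tau(u)}. \tag{7}$$

For a non-negative, non-increasing function $A$ on $[u_0,\infty)$ let

$$MA(u)=\sup_{v>u}\frac{A(u)-A(v)}{v}. \tag{8}$$

The denominator is $v$, not $v-u$. Clearly $0\le MA(u)\le A(u)/u$. The supremum can be taken over all $v\ge u_0$, so $MA$ is non-increasing and is continuous on any interval where $A$ is. Moreover,

$$|MA(u)-MB(u)|\le\eta/u \tag{9}$$

whenever the values of $A-B$ on $[u,\infty)$ lie in an interval of length $\eta$.

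**Proposition 1.** *The function $N$ is finite, and on $[u_0,\bar u)$*

$$-\sigma\dot N=\sigma Y=MN. \tag{10}$$

*In particular $\tau$ is continuous there. The supremum in $MN(u)$ is attained at a point $w\in(u,\bar u)$ such that*

$$N(u)-N(w)=wY(w). \tag{11}$$

*If a discrete model is compared with the continuous one that has the same payoff, the same $u<\bar u$, and the rates $\ln(1+r)$ and $-\ln(1-\delta)$, then*

$$p^*-1<\tau<p^*+1. \tag{12}$$

*Proof.* See Appendix A.1. □

### 3.3 A comparison principle

Equation (10) comes with no initial condition, and $\dot N(u)$ depends on $N$ at an unknown higher price. The next proposition replaces the missing condition. Its proof uses the last-contact argument familiar from the sliding method (Berestycki and Nirenberg, 1991).

**Proposition 2.** *Let $u_0<b\le\infty$. Let $A$ and $B$ be non-negative and non-increasing on $[u_0,\infty)$, and continuous on $[u_0,b]\cap\mathbb R$. Suppose that $A$ vanishes on $(b,\infty)$, or tends to $0$ at infinity if $b=\infty$. Suppose also that, wherever $A(u)>0$, we have $B(u)>0$ and*

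$$MA(u)\le-s\dot A(u),\qquad -s\dot B(u)\le MB(u) \tag{13}$$

*for some $s=s(u)>0$, with one-sided derivatives at $u_0$ and $b$. Then $A/B$ is non-increasing on the set where $A>0$.*

*Proof.* See Appendix A.2. □

## 4 Main result

### 4.1 Inversion in continuous time

Let $\tau$ be a positive continuous function on a bounded interval $[u_0,b]$, and let $\sigma=e^{-a\tau}$. Start from $Q_0=1$ on $[u_0,b]$ and iterate

$$Q_{j+1}(u)=1+\int_u^b\frac{MQ_j(v)}{\sigma(v)}\,dv,\qquad u_0\le u\le b, \tag{14}$$

where every $Q_j$ is $0$ beyond $b$. By (9) this is a Picard iteration for a Lipschitz Volterra equation, so it converges uniformly to a function $Q$. We put

$$q_b=\frac{Q}{Q(u_0)},\qquad y_b=-\dot q_b=\frac{Mq_b}{\sigma},\qquad \eta_b=\inf_{u_0\le v<b}\frac{b\,q_b(v)}{b-v}. \tag{15}$$

These quantities depend only on the rates and on the exit periods observed in $[u_0,b]$.

**Proposition 3.**

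1. *Every payoff whose exit curve equals $\tau$ on $[u_0,b]$ satisfies*

$$\left|\frac{K^*(u)^\kappa}{\int_{u_0}^bK^*(v)^\kappa dv}-y_b(u)\right|\le\frac{\eta_b\,e^{a\tau(u)}}{u},\qquad u_0\le u\le b. \tag{16}$$

2. *If $\tau$ is the exit curve of a payoff, then $\eta_b\to0$ as $b\uparrow\bar u$. Consequently, two payoffs have the same exit curve on $[u_0,\infty)$ if and only if they are equivalent.*

3. *Let $\tau$ be positive and continuous on some interval $[u_0,\bar u)$, and infinite beyond. It is an exit curve if and only if $y_b$ converges pointwise, as $b\uparrow\bar u$, to a continuous strictly decreasing function $y$ with*

$$y(\bar u-)=0,\qquad \int_{u_0}^{\bar u}y=1,\qquad \int_{u_0}^{\bar u}y^{1/\kappa}<\infty.$$

*The marginal payoff is then the inverse function of $y^{1/\kappa}$, up to equivalence.*

*Proof.* See Appendix A.3. □

The dates alone thus give the firm's demand for capital, up to one constant. The bound (16) holds whatever the exit periods may be at prices above $b$.

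### 4.2 Ordering and stability

Let $\Lambda(u)=uK^*/\pi(K^*)$ be the elasticity of the payoff at the turnpike. The stationary expenditure is the share $\Lambda/\kappa$ of the payoff. We also define

$$E(u)=\frac{uY(u)}{N(u)},\qquad\text{so that}\qquad K^*(u)^\kappa=N(u_0)\,\frac{E(u)}{u}\exp\left(-\int_{u_0}^u\frac{E(v)}{v}dv\right). \tag{17}$$

Bounds on $E$ therefore give bounds on $K^*$ up to scale. For $\mu K^\lambda$ the function $E$ is the constant $E_\lambda=\kappa/(1-\lambda)-1$.

**Proposition 4.**

1. *If $\tilde\tau\ge\tau$ on $[u,\infty)$ and $\tilde\tau(u)<\infty$, then $\tilde\Lambda(u)\ge\Lambda(u)$. In particular, if $\tau_{\lambda_1}\le\tau\le\tau_{\lambda_2}$ on $[u,\infty)$, then $\lambda_1\le\Lambda(u)\le\lambda_2$.*

2. *Let two payoffs have the same $\bar u$. Suppose that on $[u_0,\bar u)$ both exit curves are at least $\tau_\lambda$, for some $\lambda\in(0,1)$, and that $|\tau-\tilde\tau|\le\varepsilon$. Put $\chi=1-\ln(1+E_\lambda)/E_\lambda$. If $a\varepsilon<\chi$, then on that interval*

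$$1-\frac{a\varepsilon}{\chi}\le\frac{\tilde E}{E}\le\left(1-\frac{a\varepsilon}{\chi}\right)^{-1}. \tag{18}$$

*The constant $\chi$ cannot be replaced by a larger one.*

*Proof.* See Appendix A.4. □

Of two firms, the one that stops earlier at the current price and at all higher prices therefore spends the larger share of its payoff on capital.

### 4.3 Inversion in discrete time

By (12), the integer $p^*$ gives $\tau$ to within one period, so Proposition 4 can be used with discrete data. Exact recovery is more delicate.

**Proposition 5.** *Consider the discrete model.*

1. *For every payoff there is a non-equivalent payoff with the same $p^*$ at every price.*

2. *Two payoffs with the same $t^*$ on $[u_0,\infty)$ are equivalent in each of the following cases:*
   - *(a) $\tilde K^*/K^*$ has a limit in $[0,\infty]$ as $u\uparrow\bar u$;*
   - *(b) as $u\to\infty$, $t^*$ tends to an irrational number larger than $1$.*

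3. *The payoff $\mu K^\lambda$ has a constant $t^*$. Up to equivalence, it is the only payoff with this $t^*$ on $[u_0,\infty)$ if and only if $t^*$ is irrational and larger than $1$.*

*Proof.* See Appendix A.5. □

Case (a) applies, for instance, when both marginal payoffs are asymptotic to multiples of negative powers of $K$ at $0$. Case (b) makes no further assumption on either payoff.

## 5 Application

### 5.1 Constant and monotone exit curves

We return to the first question of the Introduction.

**Proposition 6.** *In continuous time:*

1. *The exit curve is constant on $[u_0,\infty)$ if and only if $\pi(K)=\mu K^\lambda$ on $[0,K^*(u_0)]$, for some $\mu>0$ and $0<\lambda<1$.*

2. *Every continuous non-increasing function on $[u_0,\infty)$ whose limit exceeds $\tau_0$ is an exit curve. No exit curve stays at or below $\tau_0$ on a half-line.*

*Proof.* See Appendix A.6. □

An exit curve may thus fall as steeply as we like. It cannot rise arbitrarily fast, because $u/(1-e^{-a\tau(u)})$ must increase with $u$ (Appendix A.1). This restriction can be tested with two prices.

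### 5.2 Numerical illustration

The example of Artzrouni and Cassagnard has $r=0.25$, $\delta=0.3$ and $\lambda=0.55$. Read these as annual rates and let decisions be monthly, so that $1+r=1.25^{1/12}$ and $\theta=0.7^{1/12}$. Their Eq. (53) then gives $p^*=37$.

Now suppose we know only that some firm with these rates buys nothing in exactly its last 37 months, at every user cost from $u_0$ upward. By (12), $36<\tau<38$. Equation (3) gives $\tau_{0.52}\approx35.8$ and $\tau_{0.59}\approx38.1$ months. By Proposition 4, the elasticity of the payoff lies between $0.52$ and $0.59$ at every $K\le K^*(u_0)$. No functional form has been assumed.

### 5.3 Unknown rates

Suppose that $\bar u<\infty$ and $\dot\pi(K)=\bar u-hK+o(K)$ near $0$, with $h>0$. Equation (2) can be written

$$\bar u\,\sigma=(\bar u-u)-a\int_0^\tau e^{-as}\big(\bar u-\dot\pi(K^*e^{-\delta s})\big)ds.$$

As $u\uparrow\bar u$ this forces $\tau\to\infty$. We have $\bar u-u\sim hK^*$, and the last term is asymptotic to $hK^*a/(a+\delta)$. With $\bar\beta=\bar u/a$ we obtain

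$$\tau=\frac{1}{r+\delta}\left(\ln\frac{\bar\beta}{\bar\beta-\beta}+\ln\Big(2+\frac r\delta\Big)\right)+o(1),\qquad\beta\uparrow\bar\beta. \tag{19}$$

The slope gives $r+\delta$ and the intercept gives $r/\delta$. Within this class of payoffs, the exit period as a function of $\beta$ therefore determines both rates. By Proposition 3 it then determines the payoff up to equivalence.

## 6 Discussion

The continuous-time results need no second derivative and no assumed form for the payoff near $0$. They do use strict concavity, and they use the finiteness of $\pi(0)$, which makes $N$ finite. We have not treated payoffs that are non-concave or unbounded below.

Two boundary cases remain. For non-increasing curves with limit exactly $\tau_0$, we have only the general test of Proposition 3. In discrete time, we do not know which payoffs are determined, among all payoffs, by a non-constant $t^*$ that has a rational limit.

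## A Appendix

### A.1 Proof of Proposition 1

Computing the area under $\dot\pi$ and above the level $u$ in two ways gives

$$\pi(K^*(u))-uK^*(u)=\int_u^\infty K^*(v)\,dv. \tag{20}$$

Since $Y(v)\le K^*(u)^{\kappa-1}K^*(v)$ for $v\ge u$, the function $N$ is finite.

The inverse of $Y$ is $F(x)=\dot\pi(x^{1/\kappa})$. The substitution $x=Y(u)e^{-as}$ turns (2) into

$$\int_{\sigma(u)Y(u)}^{Y(u)}F(x)\,dx=uY(u). \tag{21}$$

Define $w\in(u,\bar u)$ by $Y(w)=\sigma(u)Y(u)$. The left-hand side of (21) equals $uY(u)-wY(w)+\int_u^wY$, which proves (11).

The derivative of $v\mapsto(N(u)-N(v))/v$ has the sign of $vY(v)-\int_u^vY$. This expression is non-increasing in $v$ and vanishes at $w$. Hence $MN(u)=Y(w)=\sigma(u)Y(u)$, which is (10).

By (21), $u/(1-\sigma)$ is the mean of the decreasing function $F$ over $[MN(u),Y(u)]$. Both endpoints fall as $u$ rises, so this mean increases, as claimed in Section 5.1.

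For (12), let $\Gamma(t)$ be the left-hand side of (2) with upper limit $t$. With the stated rates $e^{-a}=\rho$, so the interval $[j,j+1]$ has weight $(1-\rho)\rho^j$. Therefore

$$\Sigma_m(K^*)<\Gamma(m)<\Sigma_m(\theta K^*),\qquad m\ge1.$$

It follows that $\Gamma(p^*+1)>u$. If $p^*\ge2$, then (5) gives $\Sigma_{p^*-1}(\theta K^*)\le u$, so $\Gamma(p^*-1)<u$. The last inequality is trivial if $p^*=1$.

### A.2 Proof of Proposition 2

Fix $u_1$ with $A(u_1)>0$. The hypotheses are unchanged when $B$ is multiplied by a positive constant, so we may assume $B(u_1)=A(u_1)$. We must show that $D=A-B$ is non-positive on $[u_1,\infty)$.

Suppose it is not. Then $D$ attains a positive maximum on this half-line. Let $u$ be the last point where it does. We have $u_1<u\le b$ and $A(u)>0$, and the left derivative of $D$ at $u$ is non-negative. From (13) and $A(\infty)=0$ we get

$$0<MA(u)\le-s\dot A(u)\le-s\dot B(u)\le MB(u). \tag{22}$$

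Choose $v_j>u$ with $(B(u)-B(v_j))/v_j\to MB(u)$. As this limit is positive, the $v_j$ are bounded. If $v_j>b$ then $D(v_j)\le0$. Those $v_j$ that do not exceed $b$ cannot accumulate at $u$, because $B$ is continuous. So they stay in a compact set on which $D<D(u)$. Hence $\limsup D(v_j)<D(u)$. But

$$MA(u)\ge\frac{B(u)-B(v_j)}{v_j}+\frac{D(u)-D(v_j)}{v_j}.$$

In the limit $MA(u)>MB(u)$, which contradicts (22).

### A.3 Proof of Proposition 3

*Part 1.* Let $C=1/(N(u_0)-N(b))$, $y=CY$ and $\eta=b\,y(b)>0$. On $[u_0,b]$ define

$$A_0=C(N-N(b)),\qquad A_1=A_0+\eta,$$

and let both functions vanish beyond $b$. We claim that on $[u_0,b]$

$$MA_0\le\sigma y\le MA_1. \tag{23}$$

By (10), $\sigma y=M(CN)$. For $v\le b$ the quotients in (8) are the same for $A_0$, $CN$ and $A_1$. For $v>b$,

$$\frac{A_0(u)}{v}\le\frac{C(N(u)-N(v))}{v}\le\frac{A_0(u)+(v-b)y(b)}{v}\le\frac{A_0(u)+\eta}{b}\le MA_1(u).$$

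The last step follows by letting the variable in (8) decrease to $b$. This proves (23).

Since $-\sigma\dot q_b=Mq_b$, Proposition 2 applies with $s=\sigma$ to the pairs $(A_0,q_b)$ and $(q_b,A_1)$. As $A_0(u_0)=q_b(u_0)=1\le A_1(u_0)$, it gives

$$A_0\le q_b\le A_1.$$

Both $q_b-A_0$ and $A_1-q_b$ thus take values in $[0,\eta]$. By (9) and (23),

$$|\sigma y-Mq_b|\le\eta/u.$$

Finally $(b-v)y(b)\le A_0(v)\le q_b(v)$ for $v<b$, so $\eta\le\eta_b$. Division by $\sigma$ gives (16).

*Part 2.* Proposition 2 for the pair $(q_b,N)$ gives $q_b\le N/N(u_0)$. If $\bar u=\infty$, take $v=b/2$ in (15) to get

$$\eta_b\le2N(b/2)/N(u_0)\to0.$$

If $\bar u<\infty$, take $v=2b-\bar u$. Then $N(v)\le2(b-v)Y(v)$, so $\eta_b\le2\bar uY(v)/N(u_0)\to0$.

By (16), $y_b\to Y/N(u_0)$ on $[u_0,\bar u)$. The exit curve therefore determines $K^*$ up to a constant factor. Conversely, (2) shows that equivalent payoffs have the same exit curve.

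*Part 3.* Necessity follows from Part 2 and (20). For sufficiency let $q(u)=\int_u^{\bar u}y$, extended by $0$ beyond $\bar u$. Since $y_b(u)\le1/(u\sigma(u))$, dominated convergence gives $q_b\to q$ pointwise. The $q_b$ are monotone and non-negative, and $q$ is continuous and tends to $0$. The convergence is therefore uniform, and (9) gives $\sigma y=Mq$.

The inverse of $y^{1/\kappa}$ is continuous, strictly decreasing and integrable on $(0,y(u_0)^{1/\kappa}]$. Extend it to a positive, continuous, strictly decreasing function on $(0,\infty)$, and let $\pi$ be its primitive with $\pi(0)=0$. This payoff has $Y=y$ and $N=q$. By (10) its exit curve is $\tau$.

### A.4 Proof of Proposition 4

*Part 1.* We may take $u=u_0$ and rescale $\tilde\pi$ so that $\tilde K^*(u_0)=K^*(u_0)$. Proposition 2, with $s=\tilde\sigma\le\sigma$, shows that $\tilde N/N$ is non-increasing where $\tilde N>0$. Its derivative at $u_0$ is then non-positive, which gives $\tilde N(u_0)\le N(u_0)$. Hence $\tilde N\le N$ everywhere.

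The function $\omega=Y^{1/\kappa-1}/\kappa$ is positive and non-decreasing on $[u_0,\bar u)$. With all integrals over that interval, Tonelli's theorem gives

$$\int\omega\tilde Y=\omega(u_0)\tilde N(u_0)+\int\tilde N\,d\omega\le\omega(u_0)N(u_0)+\int N\,d\omega=\int\omega Y<\infty.$$

The concavity of $x^{1/\kappa}$ gives $\tilde K^*-K^*\le\omega(\tilde Y-Y)$. So $\int\tilde K^*\le\int K^*$. By (20), $\tilde\pi(K^*(u_0))\le\pi(K^*(u_0))$, which means $\tilde\Lambda(u_0)\ge\Lambda(u_0)$.

*Part 2.* For $\mu K^\lambda$ the function $N$ is a multiple of $u^{-E_\lambda}$. Proposition 2 for the pair $(N,u^{-E_\lambda})$ therefore gives $E\ge E_\lambda$. With $w$ as in (11),

$$x:=\frac{N(w)}{N(u)}=\frac1{1+E(w)}\le x_0:=\frac1{1+E_\lambda}.$$

Let $\gamma=1-a\varepsilon/\chi$ and $B=N^\gamma$. We have

$$MB(u)\ge\frac{N(u)^\gamma(1-x^\gamma)}{w},\qquad-\sigma\dot B(u)=\frac{\gamma N(u)^\gamma(1-x)}{w}.$$

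The ratio of the two right-hand sides is the mean of $t^{\gamma-1}$ over $[x,1]$. This is at least its mean over $[x_0,1]$. The mean of $-\ln t$ over $[x_0,1]$ is $\chi$, so by Jensen's inequality the ratio is at least $e^{(1-\gamma)\chi}=e^{a\varepsilon}$.

Since $\tilde\sigma\le e^{a\varepsilon}\sigma$, we obtain $-\tilde\sigma\dot B\le MB$. By Proposition 2, $\tilde N/N^\gamma$ is non-increasing, that is, $\tilde E\ge\gamma E$. Exchanging the two payoffs completes (18).

For power payoffs $a\tau_\lambda=(1+1/E_\lambda)\ln(1+E_\lambda)$. The derivative of this expression with respect to $\ln E_\lambda$ is $\chi$. The exponents $\lambda$ and $\lambda'\downarrow\lambda$ thus attain (18) to first order in $\varepsilon$.

### A.5 Proof of Proposition 5

Let $g(x)=\dot\pi(\theta^x)$. This function is increasing, and its inverse $X$ satisfies $K^*=\theta^{X}$. Write $t^*=n+\alpha$ with $n=p^*-1$. By (4) and (5), the integer $n\ge0$ and the number $\alpha\in[0,1)$ are characterized by

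$$u=(1-\rho)\sum_{j=0}^n\rho^jg\big(X(u)+\alpha+j\big). \tag{24}$$

Two payoffs are equivalent exactly when $D=\tilde X-X$ is constant on $[u_0,\bar u)$.

*Part 1.* Take $\tilde g(x)=g(x+\phi(x))$, where $\phi$ is smooth, non-constant and $1$-periodic, with $|\dot\phi|<1$. This defines a payoff, because $\phi$ is bounded. We have $\tilde g(\tilde X+j)=g(X+j)$ for all integers $j$, so $p^*$ is unchanged. But $D=-\phi(\tilde X)$ is not constant.

*Part 2.* Put $v_j=g(X(u)+\alpha+j)\ge u$. The weights in (24) add up to less than $1$, so some $v_j$ exceeds $u$.

Suppose that $D(v_j)<D(u)$ for all the $v_j$ that exceed $u$. For these indices $\tilde X(v_j)<\tilde X(u)+\alpha+j$, and so $v_j<\tilde g(\tilde X(u)+\alpha+j)$. Equality holds if $v_j=u$. Summing contradicts (24) for $\tilde\pi$. Hence some $v_j>u$ has $D(v_j)\ge D(u)$.

Now fix $U\in(u,\bar u)$ and apply this fact at the last point of $[u,U]$ where $D\ge D(u)$. We obtain a point $v>U$ with $D(v)\ge D(u)$. The same argument works with the inequalities reversed. Thus

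$$\inf_{(U,\bar u)}D\le D(u)\le\sup_{(U,\bar u)}D. \tag{25}$$

Letting $U\uparrow\bar u$ proves case (a).

In case (b), (12) and the continuity of $\tau$ show that $n$ is bounded, say by $n_0$. Equation (24) then gives $v_j\le Lu$ with $L=\rho^{-n_0}/(1-\rho)$. So (25) holds with $(U,LU]$ in place of $(U,\bar u)$. It remains to prove that the oscillation of $D$ on $[U,LU]$ tends to $0$.

Let $n_\infty+\alpha_\infty$ be the limit of $t^*$, with $n_\infty\ge1$ and $\alpha_\infty\in(0,1)$ irrational. For large $x$, (24) gives $g(x+1)\le g(x)/(\rho(1-\rho))$. By Helly's theorem, every sequence $x_i\to\infty$ has a subsequence along which $g(x_i+s)/g(x_i)$ converges pointwise. The limit $f$ is non-decreasing, with $f(0)=1$. Passing to the limit in (24) at points of continuity gives, outside a countable set,

$$f(s)=(1-\rho)\sum_{j=0}^{n_\infty}\rho^jf(s+\alpha_\infty+j).$$

We use the following case of the theorem of Deny (1960). Let $m$ be a finitely supported positive measure whose support generates a dense subgroup of $\mathbb R$. Then every non-negative, locally integrable solution of $f(s)=\int f(s+t)\,m(dt)$ is almost everywhere a non-negative combination of the exponentials $e^{\nu s}$ for which $\int e^{\nu t}m(dt)=1$.

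Here the support contains $\alpha_\infty$ and $\alpha_\infty+1$, so the theorem applies. The support is positive and the total mass is less than $1$, so there is exactly one such $\nu$, and $\nu>0$. By monotonicity $f(s)=e^{\nu s}$ everywhere.

Therefore $g(x+s)/g(x)\to e^{\nu s}$ as $x\to\infty$. It follows that $X(\ell U)-X(U)\to\nu^{-1}\ln\ell$ as $U\to\infty$, and monotonicity makes this uniform for $\ell\in[1,L]$. The same limit holds for $\tilde X$, with the same $\nu$. The oscillation of $D$ on $[U,LU]$ thus tends to $0$.

*Part 3.* For $\mu K^\lambda$ the function $g$ is an exponential, so $t^*$ is constant. If $t^*$ is irrational and larger than $1$, case (b) applies.

Otherwise $t^*$ is rational or $n=0$. The numbers $\alpha,\dots,\alpha+n$ are then integer multiples of some $\ell>0$. Let $\tilde g=(1+\phi)g$, where $\phi$ is smooth, non-constant and $\ell$-periodic. If $\phi$ and $\dot\phi$ are small, $\tilde g$ is positive and increasing, and it defines a payoff that is not equivalent to a power. This payoff satisfies (24) with the same $n$ and $\alpha$.

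### A.6 Proof of Proposition 6

If $\tau\le\tau_0$ on $[u,\infty)$, Proposition 4 gives $\Lambda(u)\le\lambda$ for every $\lambda\in(0,1)$, which is impossible. A constant exit curve therefore equals some $\tau_\lambda$, and Part 1 follows from Proposition 3.

Now let $\tau$ be continuous and non-increasing, with $\tau\ge\tau_\lambda$ for some $\lambda\in(0,1)$. Proposition 2 for the pair $(q_b,u^{-E_\lambda})$ gives $q_b\le(u_0/u)^{E_\lambda}$. Also $0\le y_b\le1/(u_0\sigma(u_0))$. By Ascoli's theorem, along some sequence $b\to\infty$ the $q_b$ converge uniformly to a function $q$ with

$$q(u_0)=1,\qquad q\le(u_0/u)^{E_\lambda},\qquad y:=-\dot q=Mq/\sigma.$$

Since $y\le q/(u\sigma(u_0))$, Gronwall's inequality shows that $q>0$. As $q$ tends to $0$, we have $Mq>0$, so $q$ is strictly decreasing. The supremum defining $Mq$ is attained, so $Mq$ is strictly decreasing too. Because $\sigma$ is non-decreasing, $y$ is strictly decreasing.

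Finally $y^{1/\kappa}=O(u^{-(1+E_\lambda)/\kappa})=O(u^{-1/(1-\lambda)})$ is integrable. The last paragraph of Appendix A.3 now gives a payoff with exit curve $\tau$.
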